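\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}

\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Pn}{\mathcal{P}_n}
\newcommand{\J}{\mathcal{J}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Spectral equivalence for powers of ill conditioned Toeplitz matrices and a Szeg\H{o} theorem in the spectral norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\tau$ preconditioner for a Toeplitz matrix whose symbol has a single zero of order $\theta$ at the origin is spectrally equivalent to the power $\theta/2$ of $T_n(2-2\cos t)$. We ask for which scalar, one-level, integrable symbols $f\ge0$ the sequences $\{T_n(f)^s\}_n$ and $\{T_n(f^s)\}_n$ are spectrally equivalent. For $0<s<1$ we prove that this happens if and only if $f$ is in the Muckenhoupt class $A_\infty$. For $-1\le s<0$, with $f^s$ integrable, it happens if and only if $f\in A_{1-1/s}$. The limiting case $s=0$ is a spectral norm counterpart of the strong Szeg\H{o} theorem: $\sup_n\|\log T_n(f)-T_n(\log f)\|$ lies between $cL$ and $CL\log(2+L)$, where $e^L$ is the $A_\infty$ constant of $f$ and $c,C$ are absolute. Both orders are attained as $L\to\infty$. For each $f\in A_\infty$ the equivalence persists slightly beyond $s=1$. However, for each $s\in(1,2)$ there is a symbol comparable to $t^2$ for which even essential spectral equivalence fails.
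\end{abstract}

\section{Introduction}

We want to know when a power of a Toeplitz matrix is an optimal preconditioner for the Toeplitz matrix generated by the same power of its symbol. Throughout, $f$ is a \emph{weight}, that is, a nonnegative integrable function on $[-\pi,\pi)$ with positive integral. The matrix $T_n(f)$, with entries
\[
(T_n(f))_{jk}=\frac1{2\pi}\int_{-\pi}^{\pi}f(t)e^{-i(j-k)t}\,dt,\qquad 0\le j,k<n,
\]
is then positive definite.

The question comes from the work of Noutsos, Serra-Capizzano and Vassalos \cite{NSV}. They precondition $T_n(|t|^\theta)$ by the matrix $\tau_n(|t|^\theta)$, which is diagonalized by the sine transform and whose eigenvalues are the samples of the symbol at the points $\pi j/(n+1)$. Their main theorem asserts spectral equivalence for $\theta\le2$ and essential spectral equivalence for $\theta>2$. For $g(t)=2-2\cos t$ one has $\tau_n(g)=T_n(g)$, hence $\tau_n(g^s)=T_n(g)^s$. Up to constants, their theorem therefore concerns the spectrum of
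\[
T_n(f)^{-s}\,T_n(f^s)
\]
for the single symbol $f=g$, with $s=\theta/2$. When $s\le1$ their upper bound comes from Schur complements of block Toeplitz matrices, and that argument works for every symbol. Their lower bound relies on the explicit sine eigenvectors. We ask which symbols admit the lower bound.

We answer this for $0<s<1$, and settle the corresponding question for $-1\le s<0$, with no regularity assumption on $f$ (Theorem \ref{th:powers}). The answer is a Muckenhoupt condition. Letting $s\to0$ leads to the positive semidefinite matrices
\[
\Delta_n(f)=\log T_n(f)-T_n(\log f).
\]
The strong Szeg\H{o} theorem, in Ibragimov's sharp form, says that their traces are bounded exactly when $\log f$ is in the Sobolev space $H^{1/2}$ (see \cite{Sim}). This excludes every symbol with a zero of positive order. We show that their spectral norms are bounded exactly when $f\in A_\infty$, with sharp estimates from both sides (Theorem \ref{th:log}). Finally, Theorem \ref{th:counter} shows that for $s>1$ the order of the zero is not enough to guarantee equivalence.

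Later work on $\tau$ preconditioning gives explicit spectral bounds for discretized Riesz derivatives of orders in $(1,2)$, also in the multilevel case \cite{HLNS,Hon}. The inequality $T_n(g^s)\le T_n(g)^s$ is used in \cite{Wsz} to localize eigenvalues, and its continuous analogue compares the restricted and the spectral fractional Laplacian \cite{MN}. These results concern symbols of power type.

For general symbols the closest results are those of Cwikel, McCarthy and Wolff \cite{CMW} and of Kisliakov and Xu \cite{KX} on the interpolation of weighted Hardy spaces. For bounded $f$ with $\log f\in L^1$, they imply that the \emph{infinite} matrices $T(f)^s$ and $T(f^s)$ are comparable if and only if $\log f\in BMO$. Kislyakov and Zlotnikov \cite{KZ1,KZ2} interpolate between $L^p$ and $L^\infty$ versions of coinvariant subspaces, which include spaces of polynomials, and give sufficient conditions in weighted cases. We know of no earlier characterization for finite sections, or of the boundedness of $\|\Delta_n(f)\|$. The condition we find is strictly stronger than the one for infinite matrices.

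Section \ref{sec:prel} fixes the notation and lists the classical facts that we quote. In \S\ref{sec:tools} we prove our two tools, the first of which reverses the interpolation inequality behind \cite{NSV}. The main theorems are in \S\ref{sec:main}. Section \ref{sec:ex} contains examples, including those that show sharpness, and \S\ref{sec:final} lists what remains open.

\section{Preliminaries}\label{sec:prel}

We put $z=e^{it}$ and write $\int h$ for the mean of $h$ over the circle and $\av h_I$ for its mean over an arc $I$. The inner product and norm of $L^2$ are $(\cdot,\cdot)$ and $\|\cdot\|$, and $\|h\|_f^2=\int|h|^2f$. For operators, $\|\cdot\|$ is the spectral norm. We identify $\mathbb C^n$ with the space $\Pn$ of polynomials in $z$ of degree less than $n$, so that $(T_n(f)p,q)=\int fp\bar q$. The orthogonal projection of $L^2$ onto $\Pn$ is $S_n$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

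\begin{definition}
For positive definite sequences $\{A_n\}_n$ and $\{P_n\}_n$ we write $A_n\asymp P_n$, and speak of spectral equivalence, if all eigenvalues of $P_n^{-1}A_n$ lie in a compact subinterval of $(0,\infty)$ independent of $n$. Following \cite{NSV}, the equivalence is called essential if a bounded number of eigenvalues may lie to the right of the interval.
\end{definition}

\begin{definition}
For a weight $f$ let
\[
L(f)=\sup_I\big(\log\av f_I-\av{\log f}_I\big),\qquad D(f)=\sup_n\|\Delta_n(f)\|,
\]
both being $+\infty$ if $\log f\notin L^1$. The class $A_\infty$ consists of the weights with $L(f)<\infty$ (see \cite{Hru}). For $1<r<\infty$, the class $A_r$ consists of those with $[f]_r=\sup_I\av f_I\av{f^{-1/(r-1)}}_I^{r-1}<\infty$.
\end{definition}

Let $\|b\|_*=\sup_I\av{|b-\av b_I|}_I$ be the $BMO$ seminorm. We quote four classical facts, in which $b$ is real valued. The first two can be found in \cite[Chapters IV and VI]{Gar}.
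\begin{description}
\item[(F1)] (John--Nirenberg.) There is $c_0\in(0,1]$ such that $\|b\|_*\le c_0$ implies $\av{\exp|b-\av b_I|}_I\le2$ for all $I$. In particular $[e^b]_2\le4$.
\item[(F2)] (Fefferman, Nehari.) Each $b\in BMO$ equals $u+\tilde v$ plus a constant, where $u,v$ are real, $\tilde v$ is the harmonic conjugate of $v$, and $\|u\|_\infty,\|v\|_\infty\le C\|b\|_*$. If $b\in L^2$ and $\operatorname{dist}_{L^2}(bh,H^2)\le\Gamma\|h\|$ for all $h\in H^\infty$, then $\|b\|_*\le C\Gamma$.
\item[(F3)] (Hunt--Muckenhoupt--Wheeden \cite{HMW}.) For $w,1/w\in L^1$, the quantity $\nu(w)=\sup_n\|w^{1/2}S_nw^{-1/2}\|^2$ is finite if and only if $w\in A_2$. It is bounded by an increasing function of $[w]_2$.
\item[(F4)] (Reverse H\"older inequality \cite{CF}.) If $f\in A_\infty$, then $f^{1+\eta}\in A_\infty$ for some $\eta\in(0,1)$.
\end{description}
Since $\|w^{1/2}S_nw^{-1/2}\|^2=\lambda_{\max}(T_n(w)T_n(1/w))$, the number $\nu(w)=\nu(1/w)$ is the best constant in
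\begin{equation}\label{eq:nu}
T_n(w)\le\nu(w)\,T_n(1/w)^{-1},\qquad n\ge1 .
\end{equation}

We also need some matrix analysis \cite{Bha}. The functions $\log x$ and $x^s$, $0\le s\le1$, are operator monotone. The parallel sum $A:B=(A^{-1}+B^{-1})^{-1}$ satisfies
\begin{equation}\label{eq:var}
((A:B)p,p)=\min_{p=p_0+p_1}\big[(Ap_0,p_0)+(Bp_1,p_1)\big].
\end{equation}
Scalars stand for multiples of the identity. For numbers, $x:y\le\min(x,y)\le2(x:y)$. For $0<s<1$ the weighted geometric mean is
\begin{equation}\label{eq:mean}
A\#_sB=A^{1/2}(A^{-1/2}BA^{-1/2})^sA^{1/2}=\frac{\sin\pi s}{\pi}\int_0^\infty\big((\lambda A):B\big)\lambda^{s-2}\,d\lambda .
\end{equation}
The operator Jensen inequality gives, for $0\le s\le1$ and whenever the symbols are integrable,
\begin{equation}\label{eq:jensen}
T_n(f^s)\le T_n(f)^s,\qquad T_n(f)^{-s}\le T_n(f^{-s}),\qquad T_n(\log f)\le\log T_n(f).
\end{equation}

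We close with some elementary estimates. Given an arc $I$ with center $x$, let $I_j$ be the concentric arc of length $\min(2^j|I|,2\pi)$. Comparing consecutive arcs gives
\begin{equation}\label{eq:chain}
|\av b_{I_j}-\av b_I|\le2j\|b\|_* .
\end{equation}
Suppose that $1/2\le n|I|\le2\pi$, and let $|t-x|$ denote distance on the circle. Since $n|t-x|\ge2^{j-3}$ outside $I_{j-1}$, for $h\ge0$ and $M\ge2$ we have
\begin{equation}\label{eq:tail}
\int \frac{n\,h(t)}{(1+n|t-x|)^{M}}\le8^M\sum_{j\ge0}2^{-j(M-1)}\av h_{I_j}.
\end{equation}
In particular, by (\ref{eq:chain}),
\begin{equation}\label{eq:tailb}
\int \frac{n\,|b(t)-\av b_I|}{(1+n|t-x|)^{2}}\le C\|b\|_* .
\end{equation}
Every real random variable $X$ satisfies
\begin{equation}\label{eq:rv}
\E|X|\le\sqrt m+m,\qquad\text{where } m=\E\min(X^2,|X|).
\end{equation}

\begin{lemma}\label{le:bmo}
Let $b=\log f\in L^1$ and $L=L(f)$. Then $\|b\|_*\le2(1+L)$. If $L\le1$, then $\|b\|_*^2\le CL$. If $\|b\|_*\le c_0$, then $L\le C\|b\|_*^2$.
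\end{lemma}
\begin{proof}
Let $X=b-\av b_I$, so that $\av X_I=0$ and $\av{e^X}_I\le e^L$. By Jensen's inequality, $\av{|X|}_I=2\av{X_+}_I\le2\log(1+e^L)$. The second claim follows from (\ref{eq:rv}) and $e^x-1-x\ge c\min(x^2,|x|)$. For the third, let $\lambda=c_0/\|b\|_*\ge1$. Comparing power series and using (F1), we get $\log\av{e^X}_I\le\av{e^X-1-X}_I\le\lambda^{-2}\av{e^{\lambda|X|}}_I\le2\lambda^{-2}$.
\end{proof}

\section{Tools}\label{sec:tools}

For a general symbol nothing explicit is known about the eigenvectors of $T_n(f)$, so we work with (\ref{eq:var}). Upper bounds require a good splitting of a polynomial into two polynomials of the same space $\Pn$. Lower bounds require a polynomial that has no good splitting.

\subsection{Reversing the interpolation inequality}

The positivity of the block Toeplitz matrix with symbol $\left(\begin{smallmatrix}f&\sqrt{fg}\\ \sqrt{fg}&g\end{smallmatrix}\right)$, which is the tool of \cite{NSV}, yields $T_n(\sqrt{fg})\le T_n(f)\#_{1/2}T_n(g)$. We reverse this inequality for $A_\infty$ weights.

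The first lemma constructs an analytic cut-off function. Such functions are standard in the interpolation of Hardy spaces (see \cite{KX,KZ2}). We need a version in which one of the two constants is absolute.

\begin{lemma}\label{le:cut}
There is an absolute constant $C_0$ with the following property. If $h>0$ and $M\ge C_0(1+\|\log h\|_*)$, then some $E\in H^\infty$ satisfies, almost everywhere,
\[
|1-E|^2\le C\min(1,h),\qquad |E|^2\le(CM)^{4M}\min(1,1/h).
\]
\end{lemma}
\begin{proof}
On the sector $|\arg\zeta|\le1/2$ define the analytic function
\[
\chi(\zeta)=\int_\zeta^\infty e^{-x-1/x}\,\frac{dx}x\Big/\int_0^\infty e^{-x-1/x}\,\frac{dx}x .
\]
By Cauchy's theorem both integrals may be taken along the ray through $\zeta$, on which $|e^{-x-1/x}|\le e^{-(|x|+1/|x|)/2}$. Hence $|\chi(\zeta)|\le Ce^{-|\zeta|/4}$ and $|1-\chi(\zeta)|\le Ce^{-1/(4|\zeta|)}$.

By (F2), $\log h=u+\tilde v+\kappa$ with $\kappa\in\mathbb R$ and $\|u\|_\infty,\|v\|_\infty\le M$. The function
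\[
\zeta=\frac1{8M}\exp\frac{\kappa+\tilde v-iv}{2M}
\]
is analytic in the disc, takes its values in the sector, and satisfies $|8M\zeta|^{2M}=he^{-u}$ on the circle. Let $E=\chi\circ\zeta$, so that $|E|\le C$. From $e^{-y}\le(M/y)^M$ we get
\[
|1-E|^2\le C(4M|\zeta|)^{2M}=C4^{-M}e^{-u}h\le Ch
\]
and $|E|^2\le C(4M/|\zeta|)^{2M}=C(32M^2)^{2M}e^u/h$.
\end{proof}

Multiplication by $E$ raises the degree. The next lemma restores it, and this is where $A_\infty$ is needed rather than $BMO$. Its use of dilations and outer functions goes back to Rosenblum \cite{Ros}. For $p\in\Pn$ let $\J p=z^{n-1}\bar p$. Then $\J p\in\Pn$ and $|\J p|=|p|$ on the circle.

\begin{lemma}\label{le:trunc}
There is an absolute constant $C_0$ with the following property. For all integers $M\ge2$ and $n\ge1$ there is a linear contraction $V:H^2\to\Pn$ such that $Vp+\J V\J p=p$ for $p\in\Pn$, and
\[
\|Va\|_w\le(CM)^M\|a\|_w
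\]
for all $a\in H^\infty$ and all weights $w$ with $C_0(1+L(w))\le M$.
\end{lemma}
\begin{proof}
Let $\psi$ be the convolution of the indicator of $(-\infty,0)$ with $M+2$ copies of the uniform probability density on $[0,1/(M+2)]$. Then $0\le\psi\le1$, $\psi(x)=0$ for $x\ge1$, $\psi(x)+\psi(1-x)=1$, and $\|\psi^{(j)}\|_\infty\le(2M+4)^j$ for $j\le M$. Put $x_k=(k+1/2)/n$ and $Vz^k=\psi(x_k)z^k$. The identity on $\Pn$ follows from $x_{n-1-k}=1-x_k$.

Let $r=e^{-1/n}$ and $a_r(t)=a(re^{it})$. Then $Va=G*a_r$, where
\[
G(t)=\sum_{k\in\mathbb Z}\Psi(x_k)e^{ikt},\qquad\Psi(x)=e^{x-1/(2n)}\psi(x)\psi(-x).
\]
The function $\Psi$ is supported in $[-1,1]$, so $|G|\le Cn$. Summing by parts $M$ times gives $|1-e^{it}|^M|G(t)|\le(2n+M)n^{-M}\|\Psi^{(M)}\|_\infty$. Therefore
\[
|G(t)|\le(CM)^M\,n(1+n|t|)^{-M},\qquad\int|G|\le(CM)^M .
\]

Let $b=\log w$, $\beta=\|b\|_*\le2(1+L(w))$, and let $W$ be the outer function with $|W|^2=w$. Let $I$ be the arc of length $1/n$ centered at $x$. By (\ref{eq:chain}),
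\[
\av w_{I_j}\le\exp\big(L(w)+2j\beta+\av b_I\big).
\]
The Poisson kernel at $re^{ix}$ is at most $Cn(1+n|t-x|)^{-2}$, so (\ref{eq:tailb}) gives $\av b_I\le\log|W(re^{ix})|^2+C\beta$. If $C_0$ is large enough, then $2^{M-1}\ge2e^{2\beta}$, and (\ref{eq:tail}) yields
\[
\int|G(\cdot-x)|\,w\le(CM)^M|W(re^{ix})|^2 .
\]
By the Cauchy--Schwarz inequality, $|Va|^2\le(\int|G|)\,(|G|*|a_r|^2)$. Integrating against $w$, we obtain $\|Va\|_w^2\le(CM)^{2M}\|(aW)_r\|^2\le(CM)^{2M}\|aW\|^2$.
\end{proof}

\begin{theorem}\label{th:rev}
Let $f,g\in A_\infty$ and $\ell=2+L(f)+L(g)$. There is $K=\exp(C\ell\log\ell)$ such that, for all $n$ and all $0<s<1$,
\begin{gather}
T_n(f:g)\le T_n(f):T_n(g)\le K\,T_n(f:g),\label{eq:par}\\
T_n(f^{1-s}g^s)\le T_n(f)\#_sT_n(g)\le K\,T_n(f^{1-s}g^s).\label{eq:geo}
\end{gather}
Moreover, with $\ell=2+L(f)$,
\begin{equation}\label{eq:pow}
T_n(f)^s\le CK^s\,T_n(f^s),
\end{equation}
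and every concave function $\varphi:(0,\infty)\to(0,\infty)$ satisfies
\begin{equation}\label{eq:conc}
\tfrac12T_n(\varphi\circ f)\le\varphi(T_n(f))\le2K\,T_n(\varphi\circ f).
\end{equation}
\end{theorem}
\begin{proof}
The left inequality in (\ref{eq:par}) follows from (\ref{eq:var}), because $(f:g)|p_0+p_1|^2\le f|p_0|^2+g|p_1|^2$ pointwise.

For the right one, Lemma \ref{le:bmo} lets us choose an integer $M\le C\ell$ such that Lemma \ref{le:cut} applies to $h=f/g$ and Lemma \ref{le:trunc} applies to both $f$ and $g$. For $p\in\Pn$ set
\[
p_0=V(Ep)+\J V(E\,\J p),\qquad p_1=V((1-E)p)+\J V((1-E)\J p).
\]
Both lie in $\Pn$, and their sum is $p$. The two lemmas give
\[
\|p_0\|_f^2\le(CM)^{6M}\int\min(f,g)|p|^2,\qquad\|p_1\|_g^2\le(CM)^{2M}\int\min(f,g)|p|^2,
\]
and (\ref{eq:par}) follows from (\ref{eq:var}). If $g$ is a constant $\lambda$, then $V$ is a contraction for $\|\cdot\|_g$, and the factor $(CM)^{2M}$ can be replaced by $C$. Thus
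\begin{equation}\label{eq:asym}
(K^{-1}T_n(f)):\lambda\le C\,T_n(f:\lambda),\qquad\lambda>0.
\end{equation}

Since $L(\lambda f)=L(f)$, we may insert (\ref{eq:par}) into (\ref{eq:mean}), which gives (\ref{eq:geo}). Inserting (\ref{eq:asym}) instead gives (\ref{eq:pow}). Finally, a positive concave function has the form $\varphi(x)=\alpha_0+\alpha_1x+\int_0^\infty\min(x,\lambda)\,d\mu(\lambda)$ with $\alpha_0,\alpha_1,\mu\ge0$. Replacing $\min(x,\lambda)$ by $x:\lambda$ changes it by a factor between $1/2$ and $1$. Hence (\ref{eq:conc}) follows from (\ref{eq:par}) with $g=\lambda$.
\end{proof}

\subsection{Test polynomials}

The second tool shows that concave functions of $T_n(f)$ detect the arithmetic means of $f$ on arcs of length about $1/n$.

\begin{lemma}\label{le:test}
Let $I$ be an arc with center $x$ and let $n=\max(1,\lfloor1/|I|\rfloor)$, so that $1/2\le n|I|\le2\pi$. For every integer $M\ge1$ there is $p\in\Pn$ with
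\[
|p|^2\le C_M\,n(1+n|t-x|)^{-2M},
\]
where $C_M$ depends only on $M$, such that
\[
\varphi(\av f_I)\le32\pi\,(\varphi(T_n(f))p,p)
\]
for all weights $f>0$ and all concave $\varphi:(0,\infty)\to(0,\infty)$. For $M=1$ we may take $\|p\|=1$.
\end{lemma}
\begin{proof}
After a rotation, $x=0$. Let $m=\lceil n/M\rceil$ and
\[
p=\sqrt n\,\Big(\frac1m\sum_{k=0}^{m-1}z^k\Big)^M\in\Pn .
\]
The decay follows from $|p|\le\sqrt n\min(1,\pi/(m|t|))^M$. The coefficients of $p$ are nonnegative with sum $\sqrt n$, and $|kt|\le1/2$ for $0\le k<n$ and $t\in I$. Hence $\operatorname{Re}p\ge\sqrt n/2$ on $I$.

Put $a=\av f_I$ and $\Phi(q)=\av{qf}_I/(a\sqrt n)$ for $q\in\Pn$. Then $|\Phi(p)|\ge1/2$. From $\|q\|_\infty\le\sqrt n\|q\|$ we get $|\Phi(q)|\le\|q\|$, and the Cauchy--Schwarz inequality gives $|\Phi(q)|^2\le4\pi\|q\|_f^2/a$. Every splitting $p=p_0+p_1$ in $\Pn$ therefore satisfies
\[
\frac14\le\frac{8\pi}a\big(\|p_0\|_f^2+a\|p_1\|^2\big).
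\]
By (\ref{eq:var}), $a\le32\pi((T_n(f):a)p,p)$. It remains to note that $\varphi(y)\ge\varphi(a)\min(1,y/a)\ge\varphi(a)(y:a)/a$ for all $y>0$.
\end{proof}

\section{The spectrum of $\{T_n(f)^{-s}T_n(f^s)\}_n$}\label{sec:main}

We can now state the two characterizations.

\begin{theorem}\label{th:powers}
Let $f$ be a weight.
\begin{enumerate}
\item Let $0<s<1$. Then $T_n(f)^s\asymp T_n(f^s)$ if and only if $f\in A_\infty$.
\item Let $-1\le s<0$ and $f^s\in L^1$. Then $T_n(f)^s\asymp T_n(f^s)$ if and only if $f\in A_{1-1/s}$.
\item If $f\in A_\infty$, there is $\varepsilon=\varepsilon(f)>0$ such that $f^s\in L^1$ and $T_n(f)^s\asymp T_n(f^s)$ for all $s\in(-\varepsilon,1+\varepsilon)$.
\end{enumerate}
\end{theorem}

The case $s=-1$ is a restatement of (F3).

\begin{theorem}\label{th:log}
There are absolute constants $c,C>0$ such that, for every weight $f$,
\[
c\,L(f)\le\sup_n\|\log T_n(f)-T_n(\log f)\|\le C\,L(f)\log(2+L(f)).
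\]
In particular, the supremum is finite if and only if $f\in A_\infty$.
\end{theorem}

We prove Theorem \ref{th:log} first, since it is used for negative powers.

\medskip\noindent{\em Proof of Theorem \ref{th:log}.} We may assume that $b=\log f$ is integrable and nonconstant. Write $L=L(f)$, $D=D(f)$ and $\beta=\|b\|_*$. We prove four estimates:
\begin{description}
\item[a)] $D\le C(2+L)\log(2+L)$;
\item[b)] $D\le C\beta^2$ if $\beta<c_0$;
\item[c)] $\beta\le C(\sqrt D+D)$;
\item[d)] $L\le C(1+D+\beta)$.
\end{description}
The upper bound follows from b) and Lemma \ref{le:bmo} when $L$ is below a small absolute constant, and from a) otherwise. The lower bound follows from c) and Lemma \ref{le:bmo} when $D$ is below a small absolute constant, and from c) and d) otherwise.

\smallskip\noindent{\bf Proof of step a)} Let $w\in A_2$. Taking logarithms in (\ref{eq:nu}) and applying (\ref{eq:jensen}) to $1/w$, we get $\log T_n(w)\le\log\nu(w)+T_n(\log w)$. Thus
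\begin{equation}\label{eq:Dnu}
D(w)\le\log\nu(w).
\end{equation}
Let $L<\infty$ and $s=c_0/(2+2L)$. Lemma \ref{le:bmo} and (F1) give $[f^s]_2\le4$, so $D(f^s)\le C$ by (F3). Taking logarithms in (\ref{eq:pow}), we find
\[
s\log T_n(f)\le C+s\log K+\log T_n(f^s)\le C+s\log K+s\,T_n(b).
\]
Hence $D\le\log K+C/s$, which is a).

\smallskip\noindent{\bf Proof of step b)} We use the analytic dependence of weighted operators on the weight, as in \cite{PV,AAD}. By (F1) and (F3), the finite rank operators $Q(\xi)=e^{\xi b}S_ne^{-\xi b}$ on $L^2$ are analytic in the disc $|\xi|<c_0/(2\beta)$ and have norm at most $C$ there. The Schwarz lemma gives $\|Q-S_n\|\le C\beta$ for $Q=Q(1/2)$, so $\|Q-Q^*\|\le C\beta$.

The operator $Q$ is idempotent. Relative to its range and the orthogonal complement it has the form $\left(\begin{smallmatrix}1&B\\0&0\end{smallmatrix}\right)$, so $\|Q\|^2=1+\|B\|^2=1+\|Q-Q^*\|^2$. Hence $\nu(f)\le1+C\beta^2$, and (\ref{eq:Dnu}) applies.

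\smallskip\noindent{\bf Proof of step c)} The formula $\log x=\int_0^\infty((1+\lambda)^{-1}-(x+\lambda)^{-1})\,d\lambda$ gives
\begin{equation}\label{eq:res}
\Delta_n(f)=\int_0^\infty\Big[T_n\big((f+\lambda)^{-1}\big)-T_n(f+\lambda)^{-1}\Big]\,d\lambda .
\end{equation}
The integrand is positive semidefinite by (\ref{eq:jensen}).

Fix $|a|<1$. Let $k_a=\sqrt{1-|a|^2}/(1-\bar az)$ and $v_n=S_nk_a$, and let $\E$ denote expectation for the Poisson density $|k_a|^2$. If $U$ is outer with $|U|^2=f+\lambda$, then for $p\in\Pn$
\[
|(p,v_n)|=\sqrt{1-|a|^2}\,|p(a)|\le\|p\|_{f+\lambda}/|U(a)| .
\]
Taking the supremum over $p$ and using Jensen's inequality, we get
\[
(T_n(f+\lambda)^{-1}v_n,v_n)\le|U(a)|^{-2}=e^{-\E\log(f+\lambda)}\le\big(\E(f+\lambda)^{-1/2}\big)^2 .
\]
Now $\|v_n\|\le1$ and $v_n\to k_a$ uniformly. Applying Fatou's lemma to (\ref{eq:res}) yields
\[
D\ge\int_0^\infty\operatorname{Var}\big((f+\lambda)^{-1/2}\big)\,d\lambda .
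\]
Direct integration shows that
\[
\int_0^\infty\big((e^x+\lambda)^{-1/2}-(e^y+\lambda)^{-1/2}\big)^2d\lambda=4\log\cosh\frac{x-y}4 .
\]
Hence $D\ge2\,\E\log\cosh((X-X')/4)$, where $X,X'$ are independent copies of $b$ under $\E$. By (\ref{eq:rv}), $\E|X-X'|\le C(\sqrt D+D)$. For each arc $I$ we can choose $a$ so that $|k_a|^2\ge c/|I|$ on $I$, and then $\av{|b-\av b_I|}_I\le C\,\E|X-X'|$.

\smallskip\noindent{\bf Proof of step d)} Fix an arc $I$, and let $\omega=\exp\av b_I$ and $\varphi(y)=\log(1+y/\omega)$. By (\ref{eq:res}), $\Delta_n(f+\omega)\le\Delta_n(f)$, so $\varphi(T_n(f))\le D+T_n(\varphi\circ f)$. Also $\varphi\circ f\le1+|b-\av b_I|$. Lemma \ref{le:test} with $M=1$ and (\ref{eq:tailb}) now give
\[
\log\av f_I-\av b_I\le\varphi(\av f_I)\le32\pi(D+1+C\beta).
\]
This completes the proof. \hfill$\square$

\medskip\noindent{\em Proof of Theorem \ref{th:powers}.} Sufficiency in item 1 follows from (\ref{eq:jensen}) and (\ref{eq:pow}). For necessity, assume that $T_n(f)^s\le\Gamma T_n(f^s)$ for all $n$, with $\Gamma\ge1$. Let $g=f+\lambda$ with $\lambda>0$, and let $b=\log g$. Then
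\begin{equation}\label{eq:hyp}
T_n(g)^s\le T_n(f)^s+\lambda^s\le2\Gamma\,T_n(g^s).
\end{equation}
The rest of the proof has four steps:
\begin{description}
\item[a)] $\|b\|_*\le\beta$, where $\beta$ depends only on $s$ and $\Gamma$;
\item[b)] $L(g)$ is bounded in terms of $s$ and $\Gamma$, and $f\in A_\infty$;
\item[c)] item 2 holds;
\item[d)] item 3 holds.
\end{description}

\smallskip\noindent{\bf Proof of step a)} We differentiate an analytic family, following Rochberg and Weiss \cite{RW} and Kalton \cite{Kal}. Let $T=T_n(g)$ and define $F(\xi):\Pn\to L^2$ by $F(\xi)p=g^{\xi/2}\cdot(T^{-\xi/2}p)$. This family is bounded and continuous on the strip $0\le\operatorname{Re}\xi\le1$, analytic inside, and isometric on both boundary lines. Hence $\|F\|\le1$ on the strip, and $\|F'(s)\|\le1/\min(s,1-s)$. Since
\[
2F'(s)T^{s/2}p=g^{s/2}\big(bp-(\log T)p\big),
\]
inequality (\ref{eq:hyp}) gives $\|bp-(\log T)p\|_{g^s}\le\Gamma_1\|p\|_{g^s}$, with $\Gamma_1=\Gamma_1(s,\Gamma)$.

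Let $U\in H^{2/s}$ be outer with $|U|^2=g^s$. As $(\log T)p$ is a polynomial and $n$ is arbitrary, we have $\operatorname{dist}_{L^2}(bh,H^2)\le\Gamma_1\|h\|$ for every polynomial multiple $h$ of $U$. These multiples are dense in $H^{2/s}$ by Beurling's theorem. Multiplication by $b$ is continuous from $L^{2/s}$ to $L^2$, because $b\in L^r$ for all finite $r$. The inequality therefore holds for all $h\in H^\infty$, and (F2) gives a).

\smallskip\noindent{\bf Proof of step b)} Put $\omega_I=\exp\av b_I$. Fix $0<\rho<1$ and let
\[
\Lambda=\sup_{|I|\ge\rho}\av g_I/\omega_I,
\]
which is finite because $g\ge\lambda$. Let $\delta=\min(s/2,c_0/\beta)$ and $\kappa=(s-\delta)/(1-\delta)$. Then $s=(1-\kappa)\delta+\kappa$ and $0<\kappa<s$. For $|I|\ge\rho$, H\"older's inequality, (F1) and (\ref{eq:chain}) give
\[
\av{g^s}_{I_j}\le\av{g^\delta}_{I_j}^{1-\kappa}\av g_{I_j}^\kappa\le2\Lambda^\kappa\omega_{I_j}^s\le2\Lambda^\kappa e^{2j\beta}\omega_I^s .
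\]
Choose $M$ with $2^{2M-1}\ge2e^{2\beta}$, and apply Lemma \ref{le:test} with $\varphi(y)=y^s$. By (\ref{eq:hyp}) and (\ref{eq:tail}),
\[
\av g_I^s\le64\pi\Gamma\,\|p\|_{g^s}^2\le\Gamma_2\Lambda^\kappa\omega_I^s,\qquad\Gamma_2=\Gamma_2(s,\Gamma).
\]
Taking the supremum over $I$ gives $\Lambda^{s-\kappa}\le\Gamma_2$. This bound is independent of $\rho$ and $\lambda$, so on every arc
\[
\av{f+\lambda}_I\le\Gamma_2^{1/(s-\kappa)}\exp\av{\log(f+\lambda)}_I .
\]
Let $\lambda\to0$ and use monotone convergence. Taking the whole circle for $I$ shows that $\log f\in L^1$, and then $L(f)<\infty$.

\smallskip\noindent{\bf Proof of step c)} Let $\sigma=-s\in(0,1]$. The condition $f\in A_{1+1/\sigma}$ says that $\av f_I^\sigma\av{f^{-\sigma}}_I$ is bounded. Since
\[
\av{f^{-\sigma}}_I^{-1}\le\exp(\sigma\av{\log f}_I)\le\av{f^\sigma}_I\le\av f_I^\sigma,
\]
it holds if and only if $f\in A_\infty$ and $f^\sigma\in A_2$. In that case (\ref{eq:nu}), (\ref{eq:jensen}) and item 1 give $T_n(f^{-\sigma})\asymp T_n(f^\sigma)^{-1}\asymp T_n(f)^{-\sigma}$.

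Conversely, suppose that $T_n(f^{-\sigma})\le\Gamma T_n(f)^{-\sigma}$ for all $n$. Note that $\log f\in L^1$. Taking logarithms and using (\ref{eq:jensen}), we get
\[
-\sigma T_n(\log f)\le\log T_n(f^{-\sigma})\le\log\Gamma-\sigma\log T_n(f).
\]
Thus $D(f)\le\sigma^{-1}\log\Gamma$, and $f\in A_\infty$ by Theorem \ref{th:log}. By (\ref{eq:jensen}) we also have $T_n(f^{-\sigma})\le\Gamma T_n(f^\sigma)^{-1}$, so $f^\sigma\in A_2$ by (F3).

\smallskip\noindent{\bf Proof of step d)} By Lemma \ref{le:bmo} and (F1), $f^\sigma\in A_2$ for small $\sigma>0$, so step c) covers small negative exponents. To pass $s=1$ we use a stability argument of \v Sne\u\i berg type \cite{Sne}. Take $\eta$ from (F4), and let $T=T_n(f)$ and $A=T_n(f^{1+\eta})^{1/(1+\eta)}$. By Theorem \ref{th:rev} there is $K$, independent of $n$, with
\[
T_n(f^\sigma)\le A^\sigma\le K\,T_n(f^\sigma),\qquad0\le\sigma\le1+\eta .
\]
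For real $|x|\le\eta$ the Cauchy--Schwarz inequality gives
\[
|(Tp,q)|\le\|p\|_{f^{1+x}}\|q\|_{f^{1-x}}\le\|A^{(1+x)/2}p\|\,\|A^{(1-x)/2}q\|.
\]
Imaginary powers of $A$ are unitary. Hence $Y(\xi)=A^{-(1-\xi)/2}TA^{-(1+\xi)/2}$ has norm at most $1$ for $|\xi|\le\eta$. Also $Y(0)\ge1/K$. By the Schwarz lemma, $\|Y(x)-Y(0)\|\le1/(2K)$ for $0\le x\le\eta/(4K)$. For such $x$ the singular values of $Y(x)$ lie in $[1/(2K),1]$, so $TA^{x-1}T\asymp A^{1+x}$. Since $A\asymp T$, operator monotonicity gives $A^{1-x}\asymp T^{1-x}$. Therefore $T^{1+x}\asymp A^{1+x}\asymp T_n(f^{1+x})$. \hfill$\square$

\medskip
Spectral equivalence is preserved by powers $s\in[0,1]$. Item 1 thus has the following meaning for preconditioning.

\begin{corollary}
Let $f$ be a weight, let $P_n\asymp T_n(f)$ be any spectrally equivalent preconditioner, and let $0<s<1$. Then $P_n^s\asymp T_n(f^s)$ if and only if $f\in A_\infty$.
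\end{corollary}

The conditions in items 1 and 2 are unaffected when $f$ is multiplied by a function bounded away from $0$ and $\infty$. The range of exponents in item 3 is affected, even for a zero of order two. A related loss of range, for $L^p$ bounds on orthogonal polynomials, appears in \cite{AAD}.

\begin{theorem}\label{th:counter}
For every $s\in(1,2)$ there is an even weight $f$, with $f(t)/t^2$ bounded away from $0$ and $\infty$, such that for each $k$ the $k$th largest eigenvalue of $T_n(f)^{-s}T_n(f^s)$ is unbounded in $n$. Thus the two sequences are not essentially spectrally equivalent.
\end{theorem}
\begin{proof}
In this proof constants may depend on $s$. Let $d=|1-z|$. We look for $f=d^2m$, where $m$ is even and $c\le m\le C$. Take $n=2N+1$ and, multiplying by $z^{-N}$, identify $\Pn$ with the trigonometric polynomials of degree at most $N$. Define
\[
\|h\|_+=\|d^sh\|,\qquad[h]_N=\sup_{\deg q\le N}\frac{|\int d^2h\bar q|}{\|d^{2-s}q\|}\le\|h\|_+ .
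\]
Note that $[h]_N=0$ if $h$ has no frequencies in $[-N-1,N+1]$. With $T=T_n(f)$, (\ref{eq:jensen}) gives $T^s=T\,T^{s-2}\,T\le T\,T_n(f^{2-s})^{-1}T$. Hence
\begin{equation}\label{eq:two}
(T^sp,p)\le C[mp]_N^2,\qquad(T_n(f^s)p,p)\ge c\|p\|_+^2 .
\end{equation}
We choose $m$ so that it moves many polynomials $p$ almost entirely to frequencies beyond $N+1$.

\smallskip\noindent{\bf a) Amplitudes.} Let $\gamma=s+1/2$ and $\alpha=\pi\gamma/2$. We construct numbers $\pi=\delta_0>\delta_1>\cdots\to0$, bounded even functions $a_j\ge0$ supported in $\Omega_j=\{\delta_j<|t|\le\delta_{j-1}\}$, and polynomials $A_j(z)$ divisible by $z^2$, such that
\begin{equation}\label{eq:amp}
\|a_j\|_+=1,\qquad\|A_j-a_je^{i\alpha\sgn t}\|_+\le2^{-j}.
\end{equation}
Given $\delta_{j-1}$ and $\delta<\delta_{j-1}/2$, let $A=z^2(1+\delta-z)^{-\gamma}$. Let $a=d^{-\gamma}$ for $\delta<|t|\le\delta_{j-1}$, and $a=0$ elsewhere. We have $|A|\le\delta^{-\gamma}$ everywhere. Since $1-z=d\,e^{i(t-\pi\sgn t)/2}$, we also have
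\[
|A-d^{-\gamma}e^{i\alpha\sgn t}|\le C|t|^{-\gamma}\big(|t|+\delta/|t|\big),\qquad|t|>\delta .
\]
As $2s-2\gamma=-1$, the norm $\|A-ae^{i\alpha\sgn t}\|_+$ stays bounded when $\delta\to0$, whereas $\|a\|_+^2\ge c\log(\delta_{j-1}/\delta)\to\infty$. To obtain (\ref{eq:amp}), take $\delta_j=\delta$ small, divide both functions by $\|a\|_+$, and replace $A$ by a Taylor polynomial of high degree.

\smallskip\noindent{\bf b) An oscillating factor.} Let $\kappa=\pi(s-1)\in(0,\pi)$, so that $\cos(y+2\alpha)=\sin(y+\kappa)$. Put $\mu_0=1/\sin\kappa$ and $\mu_1=-ie^{i\kappa}-\mu_0$. Then $|\mu_1|^2=\mu_0^2-1<\mu_0^2$. Hence there is a strictly positive trigonometric polynomial $\mu(y)=\sum_l\mu_le^{2ily}$ with these two coefficients: take $\mu_0$ times a suitable convex combination of $1$ and a translated Fej\'er kernel in $2y$. The coefficient of $e^{iy}$ in $\mu(y)\cos y$ is $(\mu_0+\mu_1)/2=e^{i\kappa}/(2i)$. Therefore
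\begin{equation}\label{eq:mu}
\mu(y)\cos y=\cos(y+2\alpha)+R(y),
\end{equation}
where $R$ is a trigonometric polynomial containing only frequencies $|l|\ge3$.

Let $y_N=N|t|-\alpha$. For fixed $j$, the function $a_jR(y_N)$ is a finite sum of terms $he^{ilNt}$ with $|l|\ge3$ and $h$ bounded and independent of $N$. For a trigonometric polynomial $h'$ we have $[h'e^{ilNt}]_N=0$ when $N$ is large. Approximating $h$ by $h'$ in $\|\cdot\|_+$ shows that $[a_jR(y_N)]_N\to0$. Also $\|a_j\cos y_N\|_+^2\to1/2$ by the Riemann--Lebesgue lemma.

\smallskip\noindent{\bf c) The symbol.} For $k\ge1$ let $B_k=\{j:k^2\le j<(k+1)^2\}$. Choose $N=N_k$ so large that, for all $j\in B_k$,
\[
N\ge\deg A_j,\qquad[a_jR(y_N)]_N\le2^{-j},\qquad\|a_j\cos y_N\|_+\ge1/2 .
\]
Define $m=\mu(y_{N_k})$ on $\Omega_j$ for $j\in B_k$. Then $m$ is even and $\min\mu\le m\le\max\mu$.

Fix $k\ge2$, $N=N_k$ and $j\in B_k$, and put
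\[
p_j=\operatorname{Re}(z^N\bar A_j),\qquad r_j=\operatorname{Re}(z^NA_j).
\]
Then $\deg p_j\le N$ and $[r_j]_N=0$. By (\ref{eq:amp}),
\[
\|p_j-a_j\cos y_N\|_+\le2^{-j},\qquad\|r_j-a_j\cos(y_N+2\alpha)\|_+\le2^{-j}.
\]
Together with (\ref{eq:mu}), this gives $[mp_j]_N\le(\max\mu+2)2^{-j}$.

Let $p=\sum_{j\in B_k}x_jp_j$ with $\sum|x_j|^2=1$. The $a_j$ have disjoint supports, so $\|p\|_+\ge1/2-2^{1-k^2}\ge1/4$, while $[mp]_N\le C2^{-k^2}$. By (\ref{eq:two}) and the max-min principle, for $n=2N_k+1$ the matrix $T_n(f)^{-s}T_n(f^s)$ has at least $2k+1$ eigenvalues larger than $c\,4^{k^2}$.
\end{proof}

By item 3 of Theorem \ref{th:powers}, the symbol $2-2\cos t$ gives spectral equivalence for all $s>1$ close to $1$. For such $s$, two comparable symbols can therefore behave differently, and no Muckenhoupt or reverse H\"older condition can characterize the equivalence.

\section{Examples}\label{sec:ex}

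The examples below are worked out analytically; we report no numerical experiments.

\smallskip\noindent{\bf Zeros of finite order.} For every $\zeta\in\mathbb C$ and every arc $I$,
\[
\log\sup_I|z-\zeta|-\av{\log|z-\zeta|}_I\le\av{\log(1+|I|/|z-\zeta|)}_I\le C .
\]
Hence $f=\prod_j|z-\zeta_j|^{\theta_j}$, with $\theta_j\ge0$, satisfies $L(f)\le C\sum_j\theta_j$. In particular, let $g\not\equiv0$ be a nonnegative trigonometric polynomial of degree $k\ge1$. By the Fej\'er--Riesz factorization and (\ref{eq:pow}), the spectrum of $T_n(g)^{-s}T_n(g^s)$ lies in
\[
\big[\,c\,(k+1)^{-Cks},\,1\,\big]
\]
for all $n$ and $0<s<1$, wherever the zeros of $g$ are. For example, the power $\theta/(2k)$ of the band matrix $T_n((2-2\cos t)^k)$ is spectrally equivalent to $T_n(|t|^\theta)$, without outliers, for every $0<\theta\le2k$.

For $g=2-2\cos t$, inequality (\ref{eq:conc}) gives $\tau_n(\varphi\circ g)\asymp T_n(\varphi\circ g)$, with absolute constants, for all positive concave $\varphi$. This includes the spectral equivalence of \cite{NSV} for $\theta\le2$.

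\smallskip\noindent{\bf The lower bound in Theorem \ref{th:log} is sharp.} Let $f=e^\lambda$ on a half circle and $f=1$ elsewhere, with $\lambda>0$. Then $\log T_n(f)\le\lambda$ and $T_n(\log f)\ge0$, so $D(f)\le\lambda$. On the other hand $L(f)\ge\lambda/2-\log2$.

\smallskip\noindent{\bf The upper bound in Theorem \ref{th:log} is sharp.} Let $f=|1-z|^{2k}$, so that $L(f)\le Ck$, and take $n=k$. A polynomial $p\in\Pn$ is recovered from $q=(1-z)^kp$ by multiplying by the first $n$ terms of the series of $(1-z)^{-k}$ and truncating. These terms have coefficient sum $\binom{2k-1}{k}\le4^k$. Hence $\|p\|\le4^k\|q\|=4^k\|p\|_f$, and $\log T_n(f)\ge-k\log16$.

Now $\log f=-k\sum_{j\ne0}z^j/|j|$. For the unit vector $v=n^{-1/2}(1,\dots,1)^T$ this gives
\[
(T_n(\log f)v,v)=-2k\sum_{j=1}^{n}\Big(\frac1j-\frac1n\Big)\le-2k(\log k-1).
\]
Therefore $D(f)\ge2k\log k-5k$, and the logarithmic factor cannot be reduced.

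\smallskip\noindent{\bf Finite and infinite matrices differ.} For $j\ge1$ let $H_j$ be the interval with center $2^{-j}$ and half-length $2^{-j-2}$. Put
\[
h(t)=\min\Big(j^2,\frac{2^{-2j-4}}{(|t|-2^{-j})^2}\Big)\quad\text{if }|t|\in H_j,
\]
and $h=1$ elsewhere. The symbol $f=t^2h$ is even and continuous, vanishes only at the origin, and satisfies $t^2\le f\le Ct^2\log^2(1/|t|)$ near it.

The function $\log h$ is a sum of truncated logarithms with disjoint supports. Each has $BMO$ seminorm at most $C$ and mean at most $2$ on its support. An arc contains all but at most two of the supports that it meets, so $\log h$ and $\log f$ are in $BMO$. By \cite{CMW,KX}, the infinite matrices $T(f)^s$ and $T(f^s)$ are comparable for $0<s<1$. However, $\av h_{H_j}\ge j$ and $\av{\log h}_{H_j}\le2$, so $L(f)=\infty$. The finite sections are therefore not spectrally equivalent for any $s\in(0,1)$.

\section{Concluding remarks}\label{sec:final}

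The spectral equivalence of \cite{NSV} for $\theta\le2$ is an instance of a property that characterizes $A_\infty$: fractional powers of a spectrally equivalent preconditioner remain spectrally equivalent for the same powers of the symbol. The same class governs $\log T_n(f)-T_n(\log f)$ in the spectral norm, and the exponents $-1\le s<0$ give the classes $A_r$ with $r\ge2$.

We have no characterization for $|s|>1$. Theorem \ref{th:counter} shows that, at least for $s$ slightly larger than $1$, it would have to involve the oscillation of the symbol as well as its size. We have also not treated block or multilevel symbols, since our proofs use scalar outer functions of one variable.

\begin{thebibliography}{99}
\bibitem{AAD} M. Alexis, A. Aptekarev, and S. Denisov, {\em Continuity of weighted operators, Muckenhoupt $A_p$ weights, and Steklov problem for orthogonal polynomials}, arXiv:1912.09377.
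\bibitem{Bha} R. Bhatia, {\em Positive Definite Matrices}, Princeton University Press, 2007.
\bibitem{CF} R. R. Coifman and C. Fefferman, {\em Weighted norm inequalities for maximal functions and singular integrals}, Studia Math., 51 (1974), pp.~241--250.
\bibitem{CMW} M. Cwikel, J. E. McCarthy, and T. H. Wolff, {\em Interpolation between weighted Hardy spaces}, Proc. Amer. Math. Soc., 116 (1992), pp.~381--388.
\bibitem{Gar} J. B. Garnett, {\em Bounded Analytic Functions}, Academic Press, 1981.
\bibitem{Hon} S. Y. Hon, C. Li, R. L. Sormani, R. Krause, and S. Serra-Capizzano, {\em Symbol-based multilevel block $\tau$ preconditioners for multilevel block Toeplitz systems: GLT-based analysis and applications}, arXiv:2409.20363.
\bibitem{Hru} S. V. Hru\v s\v cev, {\em A description of weights satisfying the $A_\infty$ condition of Muckenhoupt}, Proc. Amer. Math. Soc., 90 (1984), pp.~253--257.
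\bibitem{HLNS} X. Huang, X.-L. Lin, M. K. Ng, and H.-W. Sun, {\em Spectral analysis for preconditioning of multi-dimensional Riesz fractional diffusion equations}, Numer. Math. Theory Methods Appl., 15 (2022), pp.~565--591.
\bibitem{HMW} R. Hunt, B. Muckenhoupt, and R. Wheeden, {\em Weighted norm inequalities for the conjugate function and Hilbert transform}, Trans. Amer. Math. Soc., 176 (1973), pp.~227--251.
\bibitem{Kal} N. J. Kalton, {\em Complex interpolation of Hardy-type subspaces}, Math. Nachr., 171 (1995), pp.~227--258.
\bibitem{KX} S. V. Kisliakov and Q. Xu, {\em Interpolation of weighted and vector-valued Hardy spaces}, Trans. Amer. Math. Soc., 343 (1994), pp.~1--34.
\bibitem{KZ1} S. V. Kislyakov and I. K. Zlotnikov, {\em Coinvariant subspaces of the shift operator and interpolation}, Anal. Math., 44 (2018), pp.~219--236.
\bibitem{KZ2} S. V. Kislyakov and I. K. Zlotnikov, {\em Interpolation for intersections of Hardy-type spaces}, arXiv:1903.09959.
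\bibitem{MN} R. Musina and A. I. Nazarov, {\em On fractional Laplacians}, Comm. Partial Differential Equations, 39 (2014), pp.~1780--1790.
\bibitem{NSV} D. Noutsos, S. Serra-Capizzano, and P. Vassalos, {\em Essential spectral equivalence via multiple step preconditioning and applications to ill conditioned Toeplitz matrices}, arXiv:1404.5332.
\bibitem{PV} N. Pattakos and A. Volberg, {\em The Muckenhoupt $A_\infty$ class as a metric space and continuity of weighted estimates}, Math. Res. Lett., 19 (2012), pp.~499--510.
\bibitem{RW} R. Rochberg and G. Weiss, {\em Derivatives of analytic families of Banach spaces}, Ann. of Math., 118 (1983), pp.~315--347.
\bibitem{Ros} M. Rosenblum, {\em Summability of Fourier series in $L^p(d\mu)$}, Trans. Amer. Math. Soc., 105 (1962), pp.~32--42.
\bibitem{Sim} B. Simon, {\em The sharp form of the strong Szeg\H{o} theorem}, arXiv:math/0402110.
\bibitem{Sne} I. Ya. \v Sne\u\i berg, {\em Spectral properties of linear operators in interpolation families of Banach spaces}, Mat. Issled., 9 (1974), pp.~214--229.
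\bibitem{Wsz} J. Wszo{\l}a, {\em Eigenvalues of Hermitian Toeplitz matrices with Fisher--Hartwig symbols}, arXiv:2610.01498.
\end{thebibliography}

\end{document}
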